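# THE POWER OF FEEDBACK FOR WRITING NESTED LOGICAL FILTERS UNDER TOKEN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study whether a generator that writes a table query through a noisy token channel must see its own errors. The query is an expression in prefix notation, and a noiseless evaluator runs whatever arrives. Without feedback, redundancy cannot make delivery reliable. At every fixed positive noise rate, the best success probability is exponentially small in the length of the shortest correct expression, however many tokens are generated. This follows from a collapse theorem for all languages of unary and binary operations with an absorbing constant, even those with a built-in error-correcting decoder. With feedback and noise rate $\varepsilon\le 1/100$, every Nested Logical Filtering query can be delivered exactly with probability $1-O(\varepsilon)$ using polynomially many tokens, although no token can be erased. For a conjunction of $q$ columns, $q^{1+\Theta(\varepsilon)}$ tokens are necessary and sufficient for success $2/3$. All results are unconditional.

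## 1 INTRODUCTION

A language model asked "which orders are overdue and either unpaid or disputed?" can write a Boolean filter and let a database apply it to every row. Anonymous (2027) call the underlying task *Nested Logical Filtering* (NLF) and study it under independent token substitutions. They show that writing out all row decisions succeeds with probability exponentially small in the row count. A fixed program avoids this loss if its interpreter already holds a clean copy of the query. When the program must contain the query, their guarantee is exponentially small in the query length (their Corollary E.4).

Their channel feeds every corrupted token back to the generator, but none of their constructions uses this information. Their experiments omit it and corrupt completed programs. This raises two questions. Can a generator protect a query by redundancy alone, as von Neumann protected formulas against faulty gates? If not, does seeing the errors help when they cannot be erased?

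We first show that redundancy alone fails (Section 3). After random substitutions, any intended string simplifies to an expression of bounded expected length, with an exponential tail. Writing the shortest correct expression and hoping for no errors is therefore optimal up to a noise-dependent factor in the exponent. The obstruction comes from parsing. Substitutions change which operands belong to which operators, and no string can keep a large parse tree balanced under these changes.

We then show that feedback removes the obstruction (Section 4). A generator can reserve room for a second attempt at each subexpression and switch off the first attempt if it went wrong. This delivers every NLF query in polynomial length. We also prove that the cost is always superlinear, and we determine the order of the excess exponent for conjunctions.

**Relation to prior work.** Feedback does not increase the capacity of a memoryless channel when the decoder can be designed freely (Shannon, 1956). Our receiver is a fixed evaluator. Classical fault-tolerant formulas keep their wiring while gates fail (von Neumann, 1956; Pippenger, 1988; Evans & Schulman, 1999). The same holds for short-circuit faults (Kalai et al., 2012; Braverman et al., 2019), where feedback appears in an auxiliary protocol used to build a fixed formula. Polynomial redundancy suffices at small noise rates in all these models. We show that no amount suffices when the noise acts on the formula's text.

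The closest results concern random expressions. Lefmann & Savický (1997) show that a uniform and/or tree computes a given function with probability exponentially small in its formula size. Chauvin et al. (2004) and Broutin & Mailler (2018) sharpen this bound. Koechlin et al. (2019) show that an absorbing pattern reduces uniform random expressions to constant expected size, while bushier random trees need not collapse (Koechlin & Rotondo, 2021). We take the idea of pruning from this literature. Those results treat specified tree distributions. Our theorem holds for a slight perturbation of an arbitrary string, including one designed to resist pruning. Its main ingredient is an occupation bound for a random walk near an arbitrary moving barrier. Complete proofs follow the references.

## 2 PROBLEM AND SETTING

**Definition 2.1 (Expression language).** An expression language has a finite vocabulary $\Sigma$ and a set $\mathcal V$ of values. Each symbol has an arity $a\in\{0,1,2\}$ and denotes a map $\mathcal V^a\to\mathcal V$. Symbols of arity zero are *atoms*. An expression is a symbol of arity $a$ followed by $a$ expressions. Its length $|E|$ counts tokens, and atoms have depth zero. A binary symbol $g$ and an atom $o$ form an *absorbing pair* if $g(v,o)=o$ for all $v\in\mathcal V$.

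Any token can legally continue an unfinished prefix expression. Our lower bounds therefore do not rely on a parser rejecting illegal tokens.

**Definition 2.2 (Filter language).** View a row as the sequence $w=(w_1,w_2,\ldots)$ of its bits, padded with ones. The filter language has vocabulary

$$\{\mathbf 0,\ \mathbf 1,\ \mathsf x,\ \bar{\mathsf x},\ \mathsf{even},\ \mathsf{odd},\ \wedge,\ \vee\},$$

and its values are Boolean predicates on rows. The four atoms denote $0$, $1$, $w_1$, and $\neg w_1$. The connectives act pointwise, and the unary symbols select bits:

$$(\mathsf{even}\,P)(w)=P(w_2,w_4,\ldots),\qquad(\mathsf{odd}\,P)(w)=P(w_3,w_5,\ldots).$$

Bit $j$ is thus named in binary by $\lfloor\log_2j\rfloor$ selectors followed by $\mathsf x$. Both $(\wedge,\mathbf 0)$ and $(\vee,\mathbf 1)$ are absorbing pairs.

An NLF instance consists of a table $T$ and a fan-in-two $\{\wedge,\vee\}$ formula $Q$ whose leaves compare cells with constants of the same bit width. Its encoded length is $N$. An expression is *correct* if it agrees with $Q$ on every row of $T$. We write $L=L(T,Q)$ for the length of the shortest correct expression.

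**Definition 2.3 (Noisy delivery).** Fix $\varepsilon\in(0,1/2]$ and a token budget $M$, which may depend on the instance. At each step $t\le M$, a generator intends a token. The realized token $R_t$ equals it with probability $1-\varepsilon$ and is otherwise uniform among the other symbols, using fresh randomness. The evaluator reads from $R_1$ until one expression is complete and returns its value. It returns $\perp$ if the budget runs out first. Delivery *succeeds* if the expression is correct.

A generator *with feedback* chooses its token from the instance, an internal seed, and $R_{<t}$. A *blind* generator uses only the instance and the seed.

This is the channel of Anonymous (2027, Definition 4.1), and blind generation corresponds to corrupting a completed program. Our evaluator does not receive $Q$. Generators are computationally unrestricted, and any reasoning that precedes the expression can be treated as internal computation.

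Throughout, $\delta=\varepsilon/(|\Sigma|-1)$. Given the past, each symbol is realized with probability at least $\delta$. For filters, $\delta=\varepsilon/7$.

**Pruning.** To prune an expression $g\,E'\,o$ with $(g,o)$ absorbing, replace it by $o$. To prune any other expression, keep its first symbol and prune its operands. Pruning preserves the value. We write $\Lambda(E)$ for the pruned length, and $\Lambda$ for that of the received expression, with $\Lambda=0$ on $\perp$. Success implies $\Lambda\ge L$.

## 3 DELIVERY WITHOUT FEEDBACK

Table 1 summarizes the guarantees for both kinds of generator.

| Guarantee | Every NLF instance | Conjunction of $q$ columns |
|---|---|---|
| Blind success, any budget | At most $2e^{-c\varepsilon^4L}$ | At most $2e^{-c\varepsilon^4q}$ |
| Budget sufficient with feedback | $N^{O(1)}$ | $O(q^{1+38\varepsilon})$ |
| Budget necessary with feedback | $\Omega(\varepsilon^2)\,L^{1+\Omega(\varepsilon/\log(1/\varepsilon))}$ | $\Omega(q^{1+\varepsilon/5})$ |

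Table 1: Budgets are for success $2/3$. The sufficient budgets assume $\varepsilon\le1/100$.

### 3.1 COLLAPSE OF NOISY EXPRESSIONS

**Theorem 3.1 (Collapse).** *There is an absolute constant $c_0>0$ with the following property. Consider any expression language with an absorbing pair. Put $\beta=\delta$ if every binary symbol belongs to an absorbing pair, and $\beta=\delta^2$ otherwise. For every blind generator, every budget, and every $k\ge1$,*

$$\Pr[\Lambda\ge k]\le 2\exp(-c_0\,\delta\beta^3k).$$

The *left depth* of a token is the number of binary symbols whose left operand contains it. A token of left depth $h$ is followed by $h$ pending right operands, and each has a chance to absorb it. This alone does not force collapse, since a balanced tree has exponentially many tokens of left depth at most $h$.

The main step shows that a blind generator cannot produce such a tree. Whatever it intends, the expected number of tokens of left depth below $h$ is $O(h^2/\delta)$. Left depth follows a random walk whose drift the generator must schedule in advance, and the expression ends when the walk falls below zero. No schedule keeps the walk near zero for long without ending it. Appendices A and B give the proof.

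### 3.2 CONSEQUENCES

**Corollary 3.2 (Blind barrier).** *There is an absolute constant $c>0$ such that, on every NLF instance, the supremum $p^*$ of the success probability over all blind generators and all budgets satisfies*

$$(1-\varepsilon)^L\le p^*\le 2\exp(-c\,\varepsilon^4L).$$

**Corollary 3.3 (Bounded information).** *In any expression language with an absorbing pair, the evaluator's output under blind generation has entropy bounded by a constant depending only on $\varepsilon$ and $|\Sigma|$.*

The other operations in Corollary 3.3 are arbitrary and may include list construction and an error-correcting decoder. Once the vocabulary also contains multiplication and zero, a blind expression conveys only $O(1)$ bits through its value.

**Note 3.4 (The role of parsing).** Suppose instead that substitutions preserve arity. The classical construction then applies (von Neumann, 1956; Moore & Shannon, 1956). Recursively replace each subexpression $E$ by $\vee\wedge EE\wedge EE$, whose value survives any one wrong copy. If operands fail with probability at most $4\varepsilon$, this expression fails with probability at most $3\varepsilon+6(9\varepsilon)^2$, which is at most $4\varepsilon$ for $\varepsilon\le1/500$. A depth-$d$ filter is thus delivered blindly in $O(8^d)$ tokens. Corollary 3.2 depends on substitutions that change the tree.

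## 4 DELIVERY WITH FEEDBACK

### 4.1 REPAIR WITHOUT ERASURE

**Theorem 4.1 (Repair).** *Let $\varepsilon\le1/100$, and let $E$ be a filter expression of depth $d$. For every budget $M$, a generator with feedback delivers an expression with the same value as $E$ with probability at least*

$$1-6\varepsilon-\frac{15\,|E|\,(1+13\varepsilon)^d}{M}.$$

*In particular, every NLF instance can be delivered with success at least $2/3$ in $N^{O(1)}$ tokens, and with success at least $1-7\varepsilon$ in $N^{O(1)}/\varepsilon$ tokens.*

The generator writes each subexpression as $(\text{attempt}\wedge\text{flag})\vee\text{fallback}$, choosing the flag and fallback after seeing the attempt. This implements retransmission, as in rewinding schemes for interactive coding (Schulman, 1996), inside the query itself. The generator runs in polynomial time and does not read the table's contents.

The failure probability has the optimal order. If $L\ge2$, delivery fails whenever the first realized token is an atom, which has probability at least $4\varepsilon/7$.

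### 4.2 THE COST OF REPAIR

Feedback lets the generator control the parse tree, but a finished left operand can still be absorbed by the next token. This forces superlinear length for every query.

**Theorem 4.2 (Superlinear cost).** *Put $\theta=\delta/(2\ln(12/\delta^2))$. On every NLF instance, a generator with feedback and success probability $p$ needs budget*

$$M\ge\tfrac14\,p\,\delta^2L^{1+\theta}.$$

For conjunctions, the logarithmic loss in $\theta$ can be removed. Let $q$ be a power of two. The instance $I_q$ has $2q-1$ Boolean columns, and its query is the conjunction of columns $q,\ldots,2q-1$. Its table contains the all-ones row and the $q$ rows with a single zero in a queried column.

**Theorem 4.3 (Feedback separation).** *On $I_q$:*

*(a) Every blind generator succeeds with probability at most $2\exp(-c\,\varepsilon^4q)$, whatever its budget.*

*(b) If $\varepsilon\le1/100$, a generator with feedback succeeds with probability at least $2/3$ using budget $\lceil240\,q^{1+38\varepsilon}\rceil$.*

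*(c) Every generator with feedback and success probability $p$ needs budget at least $\frac p2\,q^{1+\varepsilon/5}$.*

## 5 CONCLUSION

When the generated program is the query, feedback decides whether reliable delivery is possible. Blind success is exponentially small in the shortest correct length at every budget. With feedback and small noise, polynomial length suffices, and the optimal exponent for conjunctions is $1+\Theta(\varepsilon)$. Corrupting completed programs can therefore underestimate the attainable success probability by an exponential factor. Appendix D records the limits of these results.

## REFERENCES

Anonymous. Expressive power of Transformers for nested logical filtering in table reasoning. Under review at *ICLR*, 2027.

Mark Braverman, Klim Efremenko, Ran Gelles, and Michael A. Yitayew. Optimal short-circuit resilient formulas. In *CCC*, 2019. arXiv:1807.05014.

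Nicolas Broutin and Cécile Mailler. And/or trees: A local limit point of view. *Random Structures & Algorithms*, 2018. arXiv:1510.06691.

Brigitte Chauvin, Philippe Flajolet, Danièle Gardy, and Bernhard Gittenberger. And/or trees revisited. *Combinatorics, Probability and Computing*, 13, 2004.

William S. Evans and Leonard J. Schulman. Signal propagation and noisy circuits. *IEEE Transactions on Information Theory*, 45, 1999.

Rob Kaas and Jan M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34, 1980.

Yael Tauman Kalai, Allison Lewko, and Anup Rao. Formulas resilient to short-circuit errors. In *FOCS*, 2012.

Florent Koechlin, Cyril Nicaud, and Pablo Rotondo. Uniform random expressions lack expressivity. In *MFCS*, 2019.

Florent Koechlin and Pablo Rotondo. Absorbing patterns in BST-like expression-trees. In *STACS*, 2021.

Hanno Lefmann and Petr Savický. Some typical properties of large AND/OR Boolean formulas. *Random Structures & Algorithms*, 10, 1997.

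Edward F. Moore and Claude E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262, 1956.

Nicholas Pippenger. Reliable computation by formulas in the presence of noise. *IEEE Transactions on Information Theory*, 34, 1988.

Leonard J. Schulman. Coding for interactive communication. *IEEE Transactions on Information Theory*, 42, 1996.

Claude E. Shannon. The zero error capacity of a noisy channel. *IRE Transactions on Information Theory*, 2, 1956.

Philip M. Spira. On time-hardware complexity tradeoffs for Boolean functions. In *Proceedings of the 4th Hawaii International Symposium on System Sciences*, 1971.

John von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.

## APPENDIX

Appendix A proves the random-walk estimate, and Appendix B derives the collapse theorem. Appendix C proves the results with feedback. Appendix D states limitations and open problems.

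## A OCCUPATION NEAR AN ARBITRARY BARRIER

We use two standard facts about a binomial variable $Y$ with mean $\mu$. The Chernoff bound gives $\Pr[Y\ge\mu+t]\le\exp(-t^2/(2\mu+t))$ for $t>0$. If $\mu$ is an integer, then $\Pr[Y\ge\mu]\ge1/2$ (Kaas & Buhrman, 1980).

Put $\omega_s=2e^{-(s-2)/17}$. Fix a multiple $A\ge16$ of $8$ so large that, with $s_0=A/8+2$,

$$\sum_{s\ge s_0}s^2\omega_s\le\tfrac12.\tag{1}$$

**Lemma A.1 (Binomial comparison).** *Let $r\ge2$ and $K\ge1$ be integers, and let $Y\sim\mathrm{Bin}(\ell,1/r)$ with $\ell=ArK^2$. For every integer $y$,*

$$\Pr[1\le y-Y\le K]\le2\Pr[y-Y\le0]+\sum_{s\ge s_0}\omega_s\Pr[y-Y\le sK].$$

*Proof.* The mean is $\mu=AK^2$. Let $s=\lceil(y-\mu)/K\rceil$.

*Case 1: $s<s_0$.* Put $\eta=1/(4K)$. Then $y+K\le\mu+AK/4=(1+\eta)\mu$. For $1\le i+1\le(1+\eta)\mu$,

$$\frac{\Pr[Y=i+1]}{\Pr[Y=i]}=\frac{r\mu-i}{(r-1)(i+1)}\ge\frac{1-\eta}{1+\eta}\ge1-\frac1{2K}.$$

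Multiplying $K$ such ratios gives $\Pr[Y=i]\le2\Pr[Y=i+K]$ for every $i<y$. Summing over $y-K\le i<y$ bounds the left side by $2\Pr[Y\ge y]$.

*Case 2: $s\ge s_0$.* The event on the left implies $Y\ge\mu+(s-2)K$. Since $2A\le16(s-2)$, its probability is at most

$$\exp\left(-\frac{(s-2)^2}{2A+(s-2)/K}\right)\le\frac{\omega_s}2.$$

Also $\Pr[y-Y\le sK]\ge\Pr[Y\ge\mu]\ge1/2$. The term indexed by $s$ therefore suffices. □

**Lemma A.2 (Occupation bound).** *Let $r\ge2$ be an integer, and let $B_k$ be the sum of the first $k$ terms of an i.i.d. Bernoulli$(1/r)$ sequence. Let $b_0,b_1,\ldots$ be any integers with $b_n\le0$ for some $n$. Put $D_k=b_k-B_k$ and $\sigma=\min\{k\ge0:D_k\le0\}$. For every integer $K\ge1$,*

$$\mathbb E\,\#\{k<\sigma:D_k\le K\}\le14ArK^2.$$

*Proof.* For each $K$, divide time into *$K$-blocks* $\{j\ell,\ldots,(j+1)\ell-1\}$, where $j\ge0$ and $\ell=ArK^2$. A $K$-block is a *near miss* if it ends before $\sigma$ and contains a time with $D_k\le K$. Let $Z_K$ count these blocks, and put $\Gamma=\sup_K\mathbb EZ_K$. Since $\sigma\le n$, $\Gamma$ is finite. The count in the lemma is at most $\ell(Z_K+1)$, so it suffices to prove $\Gamma\le13$.

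Fix $K$ and $j\ge1$, and let $m_j$ be the minimum of $D$ on block $j$. Then $m_j=y-Y$, where

$$Y=B_{j\ell}-B_{(j-1)\ell},\qquad y=\min_{j\ell\le k<(j+1)\ell}\big(b_k-B_{(j-1)\ell}-(B_k-B_{j\ell})\big).$$

The variable $Y\sim\mathrm{Bin}(\ell,1/r)$ is independent of the pair $(y,\mathbf 1\{\sigma>(j-1)\ell\})$. Define

$$G_s=\#\{j\ge1:\sigma>(j-1)\ell,\ m_j\le sK\}.$$

Apply Lemma A.1 conditionally on this pair, sum over $j\ge1$, and add one for block zero. This gives

$$\mathbb EZ_K\le1+2\,\mathbb EG_0+\sum_{s\ge s_0}\omega_s\,\mathbb EG_s.$$

At most two indices $j$ have $\sigma>(j-1)\ell$ and a block that does not end before $\sigma$. Every block that ends before $\sigma$ has $m_j\ge1$. Hence $G_0\le2$.

For $s\ge1$, each $sK$-block consists of $s^2$ consecutive $K$-blocks. A $K$-block that ends before $\sigma$ and has $m_j\le sK$ lies in an $sK$-block that is a near miss or contains $\sigma$. Hence

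$$G_s\le2+s^2(Z_{sK}+1)\le s^2(Z_{sK}+3).$$

By (1), $\mathbb EZ_K\le5+(\Gamma+3)/2$. Taking the supremum over $K$ gives $\Gamma\le13$. □

## B COLLAPSE WITHOUT FEEDBACK

Condition on the seed of a blind generator. Then $R_1,\ldots,R_M$ are independent, and each takes every symbol with probability at least $\delta$. Extend the sequence by independent uniformly random atoms. Since $\delta\le1/|\Sigma|$, every atom has probability at least $\delta$ at every position.

Let $S_i$ be the expression starting at position $i$ of the extended sequence. Its length is at most $2M+1$, and $\Lambda\le\Lambda(S_1)$.

### B.1 GROWTH OF THE PARSE TREE

**Lemma B.1 (Quadratic growth).** *There is an absolute constant $C$ such that, for all $i,K\ge1$, the expected number of tokens of $S_i$ with left depth below $K$ is at most $CK^2/\delta$.*

*Proof.* Use the classical Łukasiewicz walk

$$H_t=\sum_{u=i}^{t-1}(\operatorname{arity}(R_u)-1).$$

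Position $t\ge i$ belongs to $S_i$ exactly when $H_i,\ldots,H_t\ge0$. Its left depth is then $H_t$.

Fix $a\in\{1,2\}$ and put $r=\lceil1/\delta\rceil$, so $2\le r\le2/\delta$. Let $\pi_t\le1-\delta$ be the probability that $R_t$ has arity $a$. We sample the arities in two stages. First, mark each position $t\ge i$ independently with probability $\pi_t/(1-1/r)\le1$. A marked position then receives arity zero with probability $1/r$ and arity $a$ otherwise. This uses all the probability of arity $a$ and at most $1/r\le\delta$ of the probability of arity zero. Unmarked positions receive the remaining distribution, so the original law is preserved.

Condition on the marks and on the arities at unmarked positions. There are finitely many marked positions $t_0<\cdots<t_{n-1}$. Let $B_k$ count the positions of arity zero among $t_0,\ldots,t_{k-1}$. These are partial sums of independent Bernoulli$(1/r)$ variables, and

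$$H_{t_k}=h_k-aB_k$$

for integers $h_k$ fixed by the conditioning. Put $b_k=\lfloor h_k/a\rfloor+1$ for $k<n$ and $b_k=0$ otherwise, and extend the Bernoulli sequence independently.

In the notation of Lemma A.2, $D_k=\lfloor H_{t_k}/a\rfloor+1$ for $k<n$. If $t_k$ belongs to $S_i$ and has left depth below $K$, then $k<\sigma$ and $D_k\le K$. Every token of arity $a$ is marked. The expected number of such tokens with left depth below $K$ is therefore at most $28AK^2/\delta$.

Finally, every atom of $S_i$ except its last token ends the left operand of a binary symbol of smaller left depth. Distinct atoms give distinct binary symbols. The expected total is at most $1+3\cdot28AK^2/\delta$, so $C=85A$ suffices. □

### B.2 PROOFS OF THEOREM 3.1 AND ITS COROLLARIES

*Proof of Theorem 3.1.* Put $\gamma=\beta/2$ and define

$$f(i)=\mathbb E\sum_{\text{tokens }v\text{ of }S_i}(1-\gamma)^{\text{left depth of }v}.$$

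Since $(1-\gamma)^h=\gamma\sum_{K>h}(1-\gamma)^{K-1}$, Lemma B.1 gives

$$f(i)\le\frac{C\gamma}\delta\sum_{K\ge1}K^2(1-\gamma)^{K-1}\le\frac{2C}{\delta\gamma^2}=:F.$$

Let $p_1,p_2$ be the probabilities that $R_i$ is unary or binary, and let $J$ be the first position after $S_{i+1}$. The pair $(S_{i+1},S_J)$ is independent of $R_i$. Given $S_{i+1}$, the position $J$ is fixed and the tokens from $J$ onward have their original law. Consequently,

$$f(i)=1+p_1f(i+1)+p_2\big((1-\gamma)f(i+1)+\mathbb Ef(J)\big).\tag{2}$$

Set $\kappa=\gamma/F$, $z=1+\kappa/2$, and $u(i)=\mathbb Ez^{\Lambda(S_i)}-1$. We prove by backward induction that

$$u(i)\le\kappa f(i)\le\gamma.\tag{3}$$

For $i>M$, the expression is an atom, so $u(i)=\kappa/2$ and $f(i)=1$.

For $i\le M$, put $U=z^{\Lambda(S_{i+1})}-1$ and $V=z^{\Lambda(S_J)}-1$. The quantity $z^{\Lambda(S_i)-1}-1$ is zero if $R_i$ is an atom and equals $U$ if $R_i$ is unary. If $R_i$ is binary, it is at most

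$$U\cdot\mathbf 1\{(R_i,R_J)\text{ is not absorbing}\}+V+UV.$$

Given $S_{i+1}$ and that $R_i$ is binary, the pair is absorbing with probability at least $\beta=2\gamma$. Indeed, $R_i$ belongs to an absorbing pair with conditional probability at least $\beta/\delta$, and $R_J$ is a matching atom with probability at least $\delta$. By induction, $\mathbb E[V\mid S_{i+1}]=u(J)\le\gamma$. Therefore

$$\frac{1+u(i)}z-1\le p_1u(i+1)+p_2\big((1-2\gamma+\gamma)u(i+1)+\mathbb Eu(J)\big)\le\kappa(f(i)-1),$$

where the last step uses the induction hypothesis and (2). Since $\kappa(f(i)-1)\le1$,

$$1+u(i)\le\big(1+\tfrac\kappa2\big)\big(1+\kappa(f(i)-1)\big)\le1+\kappa f(i).$$

This proves (3). Markov's inequality gives $\Pr[\Lambda\ge k]\le2z^{-k}$, and

$$\ln z\ge\frac\kappa4=\frac{\delta\beta^3}{64C}.$$

The bound is independent of the seed and of $M$. Averaging over the seed completes the proof. □

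*Proof of Corollary 3.2.* A shortest correct expression arrives intact with probability $(1-\varepsilon)^L$. For the upper bound, apply Theorem 3.1 with $k=L$ and $\beta=\delta=\varepsilon/7$. □

*Proof of Corollary 3.3.* The output is determined by whether an expression was completed and, if so, by its pruned form. Expressions form a prefix-free code over $\Sigma$, so the entropy is at most $1+\mathbb E\Lambda\cdot\log_2|\Sigma|$ bits. Theorem 3.1 gives $\mathbb E\Lambda\le2/(c_0\delta\beta^3)$. □

## C BOUNDS WITH FEEDBACK

### C.1 THE REPAIR CONSTRUCTION

*Proof of Theorem 4.1.* We define two routines. Each writes exactly one complete expression and reports success or failure. Let $E=g\,E_1\cdots E_a$.

- **Try$(E)$** sends $g$ and then runs Write$(E_1),\ldots,$ Write$(E_a)$. It succeeds if all these calls succeed.
- **Write$(E)$** sends $\vee,\wedge$ and runs Try$(E)$. If that call succeeds, it sends $\mathbf 1,\mathbf 0$. Otherwise it sends $\mathbf 0$ and runs Try$(E)$ again. It succeeds if either call succeeds.

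If a token sent directly by a routine is corrupted, that routine *aborts* instead. It intends $\mathbf 0$ until its own expression is complete and reports failure.

*Correctness.* By induction, a successful routine produces the value $P$ of $E$. For Write, this follows from

$$(P\wedge1)\vee0=P,\qquad(P'\wedge0)\vee P=P,$$

where $P'$ is the arbitrary value of a failed attempt.

*Failure probability.* Every call uses fresh channel randomness. Suppose Write fails on each operand with probability at most $6\varepsilon$. Then Try$(E)$ fails with probability at most $13\varepsilon$. Write$(E)$ fails with probability at most $4\varepsilon+(13\varepsilon)^2\le6\varepsilon$, since $\varepsilon\le1/100$. This also covers atoms, which have no operands.

*Length.* At an abort, at most three operands of the routine's expression remain to be written. Each further token decreases this number by one with probability at least $1-\varepsilon$ and otherwise increases it by at most one. The expected cost of an abort is thus at most $3/(1-2\varepsilon)\le4$.

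Let $t(E)$ be the expected length of Write$(E)$, and put $\lambda=1+13\varepsilon$. The expected length of Try$(E)$ is at most $5+\sum_it(E_i)$, and a second attempt occurs with probability at most $13\varepsilon$. Hence

$$t(E)\le8+\lambda\Big(5+\sum_it(E_i)\Big)\le\lambda\Big(13+\sum_it(E_i)\Big).$$

Unrolling gives $t(E)\le13|E|\lambda^{d+1}\le15|E|\lambda^d$. Run Write$(E)$ and apply Markov's inequality to the event that it exceeds $M$ tokens.

*NLF queries.* Comparing a $b$-bit cell with a constant takes a formula with $O(b)$ leaves. Thus $Q$ is a formula of size $O(N)$ in the row's bits. A Boolean formula of size $s$ can be converted in polynomial time to an equivalent $\{\wedge,\vee,\neg\}$ formula of depth $O(\log s)$ (Spira, 1971). Push its negations to the leaves and name each bit using at most $\log_2N$ selectors. The resulting filter expression has depth $O(\log N)$ and length $N^{O(1)}$. □

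### C.2 THE LOWER BOUND FOR EVERY INSTANCE

In the remaining proofs, $n\le M$ is the number of tokens the evaluator reads. Given the history before an operand begins, that operand is produced by a generator with feedback and a smaller budget. This permits induction on $M$ over all generators.

*Proof of Theorem 4.2.* We prove

$$\mathbb E\Lambda^{1+\theta}\le\frac4{\delta^2}\,\mathbb En.\tag{4}$$

The theorem follows because success implies $\Lambda\ge L$. The case $M=0$ is immediate.

For $M\ge1$, let $v_1,\ldots,v_K$ be the tokens read on the right spine. Thus $v_1=R_1$, and $v_{j+1}$ begins the last operand of $v_j$. Each spine token is an atom with conditional probability at least $\delta$, and an atom ends the spine. Given any history, the number of spine tokens still to come is therefore dominated by a geometric variable with second moment at most $2/\delta^2$.

If $v_j$ exists and is binary, let $\Lambda_j$ and $n_j$ be the pruned length and number of tokens read for its left operand, with $\Lambda_j=0$ if it is incomplete. Otherwise set both to zero. By induction, $\mathbb E\Lambda_j^{1+\theta}\le4\delta^{-2}\,\mathbb En_j$. Also $n\ge1+\sum_jn_j$.

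Let $\chi_j$ indicate that the whole expression is complete, $j<K$, and $(v_j,v_{j+1})$ is not absorbing. Then $\Lambda\le K+\sum_{j<K}\chi_j\Lambda_j$.

For positive weights $\rho_j$ with sum at most one, convexity gives $(\sum a_j)^{1+\theta}\le\sum\rho_j^{-\theta}a_j^{1+\theta}$ for $a_j\ge0$. Give the term $K$ weight $1/2$ and term $j$ weight $1/((K-j+1)(K-j+2))$. We obtain

$$\Lambda^{1+\theta}\le2K^2+\sum_{j<K}\big(6(K-j)^2\big)^\theta\chi_j\Lambda_j^{1+\theta}.$$

Condition on the history when the left operand of $v_j$ is completed. This fixes $\Lambda_j$. Either the budget is exhausted, or the next token absorbs that operand with probability at least $\delta$. By Hölder's inequality, the conditional expectation of the coefficient of $\Lambda_j^{1+\theta}$ is at most

$$(12/\delta^2)^\theta(1-\delta)^{1-\theta}\le e^{\delta/2}e^{-\delta/2}=1,$$

where we used $\theta\le1/2$. Thus $\mathbb E\Lambda^{1+\theta}\le4\delta^{-2}(1+\sum_j\mathbb En_j)$, proving (4). □

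### C.3 CONJUNCTIONS

*Proof of Theorem 4.3.* Call an expression *on* if it is complete and true on the all-ones row. For such an expression $E$, let $\nu(E)$ count the bits whose individual change to zero makes it false. Otherwise put $\nu(E)=0$. A correct expression for $I_q$ is on and has $\nu\ge q$.

**(a)** A correct expression depends on at least $q$ bits, and each atom reads at most one. Hence $L\ge q$, and Corollary 3.2 applies.

**(b)** Put $E_0=\mathsf x$ and $E_k=\wedge\ \mathsf{even}\,E_{k-1}\ \mathsf{odd}\,E_{k-1}$. For $q=2^k$, this is the required conjunction, with length $4q-3$ and depth $2k$. Since $(1+13\varepsilon)^{2k}\le q^{38\varepsilon}$, Theorem 4.1 gives success at least $1-6\varepsilon-1/4>2/3$.

**(c)** Put $\tau=1/(1-\delta)\le2$ and $\alpha=1+\log_2\tau$. Then $\alpha\ge1+\varepsilon/5$, and $(s+t)^\alpha\le\tau(s^\alpha+t^\alpha)$ for $s,t\ge0$. We prove that, for every generator and every $s\ge0$, the received expression $E$ satisfies

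$$\mathbb E\big[(s+\nu(E))^\alpha\,\mathbf 1\{E\text{ is on}\}\big]\le s^\alpha+\tau\,\mathbb En.\tag{5}$$

The parameter $s$ represents earlier work that is lost unless $E$ is on. Taking $s=0$ gives $pq^\alpha\le\tau M$, as required.

We use induction on $M$, with $M=0$ immediate. Call the quantity in brackets the *payoff*, and condition on the first token. For a binary token, let $E',E''$ be its operands and $n',n''$ their numbers of tokens read.

*Atom.* For $\mathbf 0$ or $\bar{\mathsf x}$, the payoff is zero. For $\mathbf 1$ or $\mathsf x$, it is at most $(s+1)^\alpha\le\tau s^\alpha+\tau$, and $n=1$.

*Selector.* Selectors preserve both $\nu$ and the property of being on. The bound (5) holds by induction.

*Conjunction.* Both operands must be on, and $\nu(E)\le\nu(E')+\nu(E'')$. Given that $E'$ is on, apply (5) to $E''$ with parameter $s+\nu(E')$. Then apply it to $E'$ with parameter $s$. The expected payoff is at most $s^\alpha+\tau\,\mathbb E(n'+n'')$.

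*Disjunction.* Condition on the history through $E'$. If $E'$ is incomplete, the payoff is zero. If it is complete but not on, then $E$ is on exactly when $E''$ is, and $\nu(E)\le\nu(E'')$. By induction, the conditional expected payoff is at most $s^\alpha$ plus $\tau$ times the conditional expectation of $n''$.

If $E'$ is on, then $\nu(E)\le\nu(E')$. Moreover, $\nu(E)=0$ if $E''$ is incomplete or is the atom $\mathbf 1$, an event of probability at least $\delta$. The conditional expected payoff is at most

$$\tau s^\alpha+\tau(1-\delta)\nu(E')^\alpha=\tau s^\alpha+\nu(E')^\alpha.$$

Average over $E'$ and apply (5) to it with parameter zero. The expected payoff for a disjunction is at most $\tau s^\alpha+\tau\,\mathbb E(n'+n'')$.

In every case, the conditional expected payoff is at most $\tau s^\alpha+\tau\,\mathbb E[n\mid R_1]$. The first term can be dropped when $R_1=\mathbf 0$, which has probability at least $\delta$. Since $(1-\delta)\tau=1$, averaging proves (5). □

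## D DISCUSSION, LIMITATIONS, AND OPEN PROBLEMS

The collapse theorem concerns prefix expressions whose operations receive the values of their operands. It does not cover an interpreter that exposes raw program text. There, a fixed header can decode an error-correcting code placed after it. Corollary 3.2 is thus a converse to query inlining for expression evaluators, and it makes no claim about the universal interpreter of Anonymous (2027).

The constants are not optimized, and the blind bound becomes informative only for very long queries when $\varepsilon$ is small. We report no experiments and do not claim that trained models carry out the repair construction.

### D.1 OPEN PROBLEMS

**Open Problem D.1.** Determine the blind failure exponent as $\varepsilon\to0$. For large $L$, Corollary 3.2 places $-L^{-1}\ln p^*$ between $\Omega(\varepsilon^4)$ and $O(\varepsilon)$.

**Open Problem D.2.** Find the supremum of the noise rates at which feedback delivers every filter with success bounded away from zero. Theorem 4.1 shows that it is at least $1/100$.

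**Open Problem D.3.** Decide whether $L^{1+O(\varepsilon)}$ tokens suffice with feedback on every instance. Theorem 4.1 gives this bound when a shortest correct expression has depth $O(\log L)$.
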